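\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Simpler Proof That a Pure Nash Equilibrium Need Not Exist Under Locational Marginal Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Jain gave two families of networks on which the locational marginal pricing (LMP) game, with piecewise linear bids and lexicographically smallest prices, has no pure Nash equilibrium. Their arguments first determine the dispatch of a supposed equilibrium, and leave several steps unproved. We give one short, complete proof for both families that never determines the dispatch. A price that cannot be lowered is set by some generator, and a rival can take a little of that generator's output at the same price. The proof allows any rule for ties between dispatches, and either no bid cap or any cap above all marginal costs. We also reduce their efficiency theorem for the Power Network Second Price mechanism, with uncapped bids and no indispensable generator, to one inequality. It needs only nondecreasing Lipschitz costs.
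\end{abstract}

\section{Introduction}

In a wholesale electricity market, generators submit cost curves and a system operator buys the cheapest schedule that the network can carry. Under locational marginal pricing (LMP), each generator is paid the shadow price of power at its own node. The curves need not be truthful, so the generators are playing a game.

The main result of Tang and Jain \cite{TJ} is that this game may have no pure Nash equilibrium. This is obvious if some generator is indispensable and bids are unbounded, as noted in \cite{TJ} and, for a related game, in \cite{CC}. The content of the result is that existence still fails when bids are capped \cite[Example~1]{TJ}, and when generators compete at the demand node so that none is indispensable \cite[Example~2]{TJ}. We prove both statements, on the same networks and for the same ranges of parameters.

The arguments in \cite{TJ} are the simplest that we know for this game. They are one-paragraph outlines. Each asserts that all prices are equal in equilibrium, then identifies the outputs of generators 1 and 2, and finally lets generator 2 undercut. The first also shows that the price equals the cap. Our proof keeps only the relation $\pi_1=\pi_2>a_2$ between two prices and one marginal cost. It computes no output and no price, because \emph{it does not matter which generator sets the price}: one of generators 1 and 2 can undercut it. Every deviation that we use is a single flat price. The saving is in what must be proved, rather than in words, since we also justify the steps that we keep.

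Hu and Ralph \cite{HR} gave earlier examples of the effect of congestion on existence, in an LMP model with a different bid format; see \cite{LB} for further references. Undercutting goes back to Bertrand and Edgeworth, and was applied to electricity auctions in \cite{FH}. That bids with finitely many steps create price competition for the marginal units is an idea of Kremer and Nyborg \cite{KN} in uniform price auctions. The two networks, and the step in which generator 1 raises its price to that of node 2, are from \cite{TJ}.

We prove the following. (i) With lexicographically smallest prices, neither network has a pure equilibrium, with no cap or with any cap above all marginal costs (Theorem~\ref{thm:main}). (ii) One node and two generators already make the price of anarchy unbounded, if, as in \cite{TJ}, an equilibrium may specify how a dispatch tie is resolved. (iii) With uncapped bids and no indispensable generator, the Power Network Second Price (PNSP) mechanism has an efficient equilibrium for all nondecreasing Lipschitz costs (Theorem~\ref{thm:pnsp}). We do not revisit the sufficient conditions of \cite[Section~V]{TJ}.

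\section{Economic Dispatch and the LMP Mechanism}

\subsection{The Economic Dispatch Problem}

We use the lossless DC model of \cite{TJ}. Node $i$ has demand $D_i\ge0$ and a set $\mathcal N_i$ of generators, and $D=\sum_iD_i$. Line $i$-$j$ has admittance $Y_{ij}=Y_{ji}>0$ and capacity $C_{ij}=C_{ji}>0$; absent lines have $Y_{ij}=0$. A dispatch $x\ge0$ is \emph{feasible} if there are phase angles $\theta$ with
\begin{align}
\sum_{n\in\mathcal N_i}x_n-D_i&=\sum_jY_{ij}(\theta_i-\theta_j),\label{eq:balance}\\
Y_{ij}(\theta_i-\theta_j)&\le C_{ij}\label{eq:line}
\end{align}
at every node and in both directions on every line. In particular $\sum_nx_n=D$. Generator $n$ has cost $c_n(x_n)$, and a feasible dispatch of least total cost is \emph{efficient}. A generator is \emph{indispensable} if its output is positive in every feasible dispatch.

\subsection{The LMP Mechanism}

The operator receives convex piecewise linear bids $b_n$ and chooses an \emph{optimal} dispatch, that is, a feasible minimizer of $\sum_nb_n(x_n)$. This is a linear program. The price $\pi_i$ is an optimal multiplier of \eqref{eq:balance}. As in \cite{TJ}, the lexicographically smallest price vector is selected. We use only that \emph{$\pi_1$ is as small as possible}.

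All our examples are paths $1,\dots,I$ with the whole demand at node $I$. The flow from $i$ to $i+1$ is then the total output at nodes $1,\dots,i$. Call a line \emph{full} if this flow equals its capacity. Write $b_n^-$ and $b_n^+$ for the left and right slopes of $b_n$, with $b_n^-(0)=-\infty$. A feasible $x$ and a vector $\pi$ are primal and dual optimal if and only if
\begin{gather}
b_n^-(x_n)\le\pi_i\le b_n^+(x_n)\quad\text{for all }i\text{ and }n\in\mathcal N_i,\label{eq:gen}\\
\pi_i\le\pi_{i+1},\text{ with equality if their line is not full.}\label{eq:net}
\end{gather}
These are the Karush--Kuhn--Tucker conditions. To obtain \eqref{eq:net}, let $\mu_{ij}\ge0$ be the multipliers of \eqref{eq:line}. Stationarity in $\theta_i$ reads $\sum_jY_{ij}(\pi_i-\pi_j+\mu_{ij}-\mu_{ji})=0$. Summing along the path gives the equivalent equations $\pi_{i+1}-\pi_i=\mu_{i,i+1}-\mu_{i+1,i}$. Flows are nonnegative, so complementary slackness says that $\mu_{i+1,i}=0$, and that $\mu_{i,i+1}=0$ unless the line is full.

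\section{Game-Theoretic Analysis}

\subsection{The Economic Dispatch Game}

A bid is a triple $(p,s,q)$ of reals with $0\le p\le q\le a$ and $s\ge0$. Here $a$ is the \emph{cap}, and $a=\infty$ means that there is none. The triple represents the function that vanishes at $0$, has slope $p$ up to $s$, and has slope $q$ afterwards. The \emph{flat bid} $t$ has $p=q=t$.

An \emph{outcome} of a bid profile is an optimal dispatch $x$ together with the selected prices $\pi$. It gives generator $n\in\mathcal N_i$ the payoff $u_n=\pi_ix_n-c_n(x_n)$. A profile with one of its outcomes is a (pure) \emph{Nash equilibrium} if no generator gains by changing its bid.

A deviation may have several outcomes. To rule out an equilibrium, we exhibit a deviation that gains in all of them. To establish one, we show that no deviation gains in any of them. Hence no convention about dispatch ties after a deviation is needed.

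\subsection{Flat Bids}

Let the network be a path as above, and let $c_n(x_n)=a_nx_n$ with $0\le a_n<a$. By \eqref{eq:gen}, the flat bid $t$ is paid exactly $t$ for each unit that it sells. The flat bid $a_n$ therefore earns zero, so $u_n\ge0$ in equilibrium. Moreover, a flat bidder can in effect win every tie.

\begin{lemma}\label{lem:flat}
Consider a Nash equilibrium and a real $P$ with $a_n<P\le a$. If $y$ is an optimal dispatch after generator $n$ switches to the flat bid $P$, then $u_n\ge(P-a_n)y_n$.
\end{lemma}

\begin{proof}
Let $z$ be any optimal dispatch when $n$ instead makes a flat bid $t\in(a_n,P)$. With $B$ the sum of the other bids,
\begin{align*}
tz_n+B(z)&\le ty_n+B(y),\\
Py_n+B(y)&\le Pz_n+B(z).
\end{align*}
Adding gives $z_n\ge y_n$. So $u_n\ge(t-a_n)y_n$; let $t\uparrow P$.
\end{proof}

\section{Strategic Behavior in the LMP Mechanism}

\subsection*{Non-Existence of Nash Equilibria}

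The networks of \cite{TJ} are the following. In both, $c_n(x_n)=a_nx_n$.

\begin{example}\label{ex:two}
Generators 1 and 2 are at nodes 1 and 2, which are joined by a line of capacity $C$. Node 2 has demand $D>C$, and $0\le a_1<a_2$.
\end{example}

\begin{example}\label{ex:three}
Generators 1 and 2 are at nodes 1 and 2, and generators 3 and 4 are at node 3. Lines 1-2 and 2-3 have capacities $C$ and $C'>C$. Node 3 has demand $D>C'$, and $0\le a_1<a_2<a_3<a_4$. No generator is indispensable.
\end{example}

\begin{theorem}\label{thm:main}
Let $\max_na_n<a\le\infty$. In Examples~\ref{ex:two} and~\ref{ex:three}, the LMP game with lexicographically smallest prices has no pure Nash equilibrium, however ties between dispatches are resolved.
\end{theorem}

\begin{proof}
Let $(x,\pi)$ be the outcome of an equilibrium, and put $P=\pi_2$. By \eqref{eq:gen}, $P\le a$.

\emph{Step 1: $P>a_2$.} Otherwise $u_2\le0$. Then a flat bid $t$ slightly above $a_2$ by generator 2 must have an outcome $(y,\rho)$ with $y_2=0$. In Example~\ref{ex:two} this is infeasible. In Example~\ref{ex:three}, some generator at node 3 produces in $x$ and makes no loss, so $\pi_3\ge a_3>t>\pi_2$. Thus line 2-3 is full under $x$, whereas under $y$ it carries at most $C<C'$. So node 3 produces more under $y$ than under $x$, at the lower price $\rho_3=\rho_2\le t<\pi_3$. As bids are convex, this contradicts \eqref{eq:gen}.

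\emph{Step 2: $\pi_1=P$.} Otherwise $\pi_1<P$ and $x_1=C$ by \eqref{eq:net}. Give generator 1 the flat bid $P$ and raise $\pi_1$ to $P$. Then \eqref{eq:gen} and \eqref{eq:net} still hold, so $x$ is still optimal. Lemma~\ref{lem:flat} gives the contradiction $u_1\ge(P-a_1)C>u_1$.

\emph{Step 3: the price setter is undercut.} Let $S$ be the set of nodes reachable from node 1 without crossing a full line. They all have price $P$. Some generator $m$ located in $S$ has $b_m^-(x_m)=P$. If not, we could lower all prices in $S$ by the same small amount and preserve \eqref{eq:gen} and \eqref{eq:net}, contrary to the minimality of $\pi_1$. So $x_m>0$, and $b_m$ has slope $P$ on an interval ending at $x_m$.

Let $n=2$ if $m=1$, and $n=1$ otherwise. Give $n$ the flat bid $P$, and move a small amount $\delta>0$ of output from $m$ to $n$. This is feasible: if $m=1$ it only reduces the flow on line 1-2, and otherwise it only adds flow to lines inside $S$. With the same prices, \eqref{eq:gen} still holds because both outputs move along segments of slope $P$. So does \eqref{eq:net}, because every affected line has price $P$ at both ends. The new dispatch is therefore optimal. Since $P>a_2\ge a_n$, Lemma~\ref{lem:flat} gives
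\[
u_n\ge(P-a_n)(x_n+\delta)>(P-a_n)x_n=u_n,
\]
a contradiction.
\end{proof}

The proof applies unchanged if bids may be any convex functions with finitely many linear pieces and slopes in $[0,a]$.

\begin{remark}
No proof can avoid the rule for selecting prices, which we used once, in Step 3. In Example~\ref{ex:three}, let generator 1 bid $(0,C,a_3)$ and let the others make the flat bid $a_3$. The dispatch $(C,C'-C,D-C',0)$ and the prices $(a_3,a_3,a_3)$ satisfy \eqref{eq:gen} and \eqref{eq:net}. If these prices were paid, no one could gain by deviating. Indeed, one of generators 3 and 4 keeps all prices at most $a_3$, which rules out a gain for generators 1, 3 and 4. If generator 2 deviates and its price is positive, then generator 1 sells $C$, which leaves generator 2 at most $C'-C$. The actual rule selects $\pi_1=0$ here. Thus equal prices and the dispatch found in \cite[Example~2]{TJ} do not by themselves allow an undercut. That outline also needs a price setter, as in Step 3, and once we have one the dispatch is irrelevant.
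\end{remark}

\subsection*{Price of Anarchy}

The price of anarchy is the worst ratio of the true cost of an equilibrium to the efficient cost. It is shown to be unbounded in \cite[Example~3]{TJ} with two nodes and four generators. A smaller market suffices. As there, a dispatch tie is resolved in favor of generator 1.

\begin{example}
Take one node with $D=2$, no cap, and two generators with $a_1=\varepsilon\in(0,1)$ and $a_2=1$. Generator 1 makes the flat bid $1$ and generator 2 bids $(0,1,1)$. Then $x=(1,1)$ with price $1$ is an outcome. After any deviation, the other bid keeps the price at most $1$, so generator 2 cannot gain. If generator 1 deviates, a positive price forces $x_2\ge1$, so it cannot gain either. The cost ratio of this equilibrium is $(1+\varepsilon)/(2\varepsilon)$, which is unbounded as $\varepsilon\to0$.
\end{example}

\section{The Power Network Second Price Mechanism}

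Now take any network with no indispensable generator, and no cap. The PNSP mechanism of \cite{TJ} is a VCG mechanism with low-dimensional bids, in the line of \cite{LS,YH,JT}. It keeps the bid format and the dispatch rule above. At dispatch $x$, the payoff of generator $n$ is
\begin{equation}\label{eq:pnsp}
h_n-\sum_{m\ne n}b_m(x_m)-c_n(x_n),
\end{equation}
where $h_n$ is the least total bid over feasible dispatches in which $n$ produces nothing. Note that $h_n$ does not depend on $b_n$.

The efficient equilibrium of \cite[Theorem~3]{TJ} is built from marginal costs, and is verified through convexity and first-order optimality. Neither is needed if each generator offers its efficient output for free and charges steeply beyond it. Steep bids that hold an allocation in place are familiar from share auctions \cite{W}.

\begin{theorem}\label{thm:pnsp}
Suppose that a feasible dispatch exists, no generator is indispensable, bids are uncapped, and each $c_n$ is nondecreasing and Lipschitz on $[0,D]$. Then the PNSP mechanism has a Nash equilibrium whose unique optimal dispatch is efficient.
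\end{theorem}

The costs in \cite{TJ} are nondecreasing, convex and differentiable, so they qualify, with Lipschitz constants $c_n'(D)$.

\begin{proof}
By compactness there is an efficient dispatch $x^*$. Let $Q>0$ be a common Lipschitz constant, and let each generator $m$ bid $(0,x_m^*,Q)$. For $t\in[0,D]$,
\[
b_m(t)=Q\max\{t-x_m^*,0\}\ge c_m(t)-c_m(x_m^*).
\]
The total bid is zero at $x^*$. It is positive at every other feasible dispatch, because outputs sum to $D$. So $x^*$ is the unique optimal dispatch. If a deviation by $n$ leads to the dispatch $z$, then by \eqref{eq:pnsp} its payoff falls by
\begin{multline*}
\sum_{m\ne n}b_m(z_m)+c_n(z_n)-c_n(x_n^*)\\
\ge\sum_m\bigl(c_m(z_m)-c_m(x_m^*)\bigr)\ge0.
\end{multline*}
Hence no deviation gains.
\end{proof}

\section{Conclusion}

Both counterexamples of Tang and Jain have the same cause. In equilibrium, generators 1 and 2 would face a common price above their costs. Because the lowest price is selected, some generator must offer its last units at exactly that price, and one of the two can take those units. For the PNSP mechanism with uncapped bids and no indispensable generator, nondecreasing Lipschitz costs suffice for an efficient equilibrium, and convexity plays no role.

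\end{document}
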